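# Multi-Grid Methods that Preserve Supersolutions of the Discrete Obstacle Problem for the Laplacian

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask whether a multi-grid iteration for the obstacle problem can keep all its iterates supersolutions and still converge independently of the step-size. The operator is the standard difference Laplacian on a uniform grid with $N$ points in dimension $d\ge2$. For linear V-cycles with bounded stencils and decreasing iterates the answer is negative. We then construct a cycle with slowly growing stencils for which it is positive, for every subset of the grid and every obstacle. Each step gives a smaller supersolution and reduces the width of a pointwise inclusion of the solution by a factor depending only on $d$. A step needs $O(N)$ operations in exact arithmetic, given tabulated stencils which do not depend on the data.

**AMS Subject Classification:** Primary: 65 N 55, Secondary: 65 K 15, 31 C 20

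## 0. Introduction

HOPPE [5] encloses the solution of a discrete obstacle problem between two monotone sequences. The sequence on the feasible side comes from his Scheme I, a variant of the method of KIRSTEN and TICHATSCHKE [6]. It starts from a *supersolution*, i.e. a grid-function which lies above the obstacle and has a nonnegative defect. Such a function is an upper bound for the solution, and this can be checked point by point.

A step of Scheme I ends at the first new contact, so there may be as many steps as contact points. Moreover, the monotonicity proofs in [5] assume exact solution of the linear systems, and it is observed there that interpolation may destroy the supersolution property. This suggests the following question. *Can the multi-grid iteration itself move through supersolutions without losing its efficiency?*

The known methods (cf. the survey [4]) do not settle this. The monotone multi-grid methods of MANDEL [10] and KORNHUBER [7] preserve feasibility and decrease the energy, but do not control the sign of the defect. PARK [13] has obtained sharp bounds for their contraction numbers, and these depend on the step-size. So does the number of steps of the active set method from below [12]. The randomized algorithm of CHEN, PENG and WANG [3] works on general graphs and reaches relative accuracy $\varepsilon$ in the energy with $O(N\log^8N\log\varepsilon^{-1})$ operations. In the maximum norm, standard cycles for linear elements lose a logarithmic factor even without an obstacle [9]. Multi-grid iterations with monotone iterates were considered by ZOU [15], but we know of no published rate for such iterations that is independent of the step-size.

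In Section 1 we show that finite interpolation masks cannot preserve supersolutions, and that linear V-cycles with bounded stencils cannot decrease through supersolutions at a uniform rate. In Sections 2 and 3 we construct a method of feasible directions which does so, at linear cost per step in exact arithmetic.

Several ingredients are classical. A nonnegative defect is moved by balayage, as in the divisible sandpile [8]. It is moved across large cubes as in MULLER's walk on spheres [11], whose number of steps in general domains was estimated by BINDER and BRAVERMAN [2]. The obstacle enters through a zero-order term of the form defect divided by gap, as in the Newton equations of interior point methods [14]. The main difficulty is to imitate this arbitrarily rough term on the coarse levels while keeping both inequalities exact.

## 1. Supersolutions and Bounded Stencils

Let $d\ge2$, $n=2^l$, $h=1/n$, $N=n^d$ and $\Omega\subseteq\Lambda=\{1,\dots,n-1\}^d$. Grid-functions given on a subset of $\mathbb Z^d$ are extended by zero. We write $(v,w)=\sum_x v(x)w(x)$, $v(X)=\sum_{x\in X}v(x)$ and $\|v\|=\max|v|$. Distances are measured by $|x|=\max|x_i|$, and $\delta_y$ is the unit vector at $y$. Up to a factor, the difference Laplacian is
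$$(Av)(x)=v(x)-\frac1{2d}\sum_{i=1}^d\big(v(x+e_i)+v(x-e_i)\big).$$
Let $u^*$ be the solution of
$$\min(Au-f,\;u-\Psi)=0\ \text{ on }\Omega,\qquad u=0\ \text{ off }\Omega. \tag{1.1}$$
A function $w$ vanishing off $\Omega$ is a *supersolution* if $w\ge\Psi$ and $Aw\ge f$ on $\Omega$. Then $w\ge u^*$ [5; Lemma 1.1]. Upper obstacles and subsolutions are covered by a change of sign. The letter $C$ denotes positive constants depending only on $d$, and in this section also on the numbers $K,m$ below.

We first show that the failure of interpolation noted in [5] is not peculiar to the bilinear formula.

**Lemma 1.1:** *Let $(Pv)(x)=\sum_z a(x-2z)v(z)$, where $a$ is real, finitely supported, and $\sum a\neq0$. Then there is a real $v$ with $Av=0$ on $\mathbb Z^d$ such that $APv$ takes a negative value.*

**Proof:** Let $\zeta=(e^{i\theta},e^{\vartheta},1,\dots,1)$ with $\sinh\vartheta=\sin\theta$. Then $v(z)=\zeta^{2z}$ satisfies $Av=0$. The function $\zeta^{-x}Pv(x)$ is 2-periodic with mean $\bar a=2^{-d}\sum_y a(y)\zeta^{-y}$. Hence $\zeta^{-x}APv(x)$ has mean $\bar a\,(2-\cos\theta-\cosh\vartheta)/d$. For small $\theta>0$ we have $\bar a\ne0$ and
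$$\cos\theta+\cosh\vartheta=\sqrt{1-\sin^2\theta}+\sqrt{1+\sin^2\theta}<2 .$$
So $APv\neq0$, and one of $\pm\operatorname{Re}v$, $\pm\operatorname{Im}v$ has the required property. ■

Now let $\Omega=\Lambda$ and suppose that the obstacle is absent. A linear iteration $w\mapsto w-B(Aw-f)$ maps every supersolution to a supersolution below it iff, entrywise on $\Omega$,
$$B\ge0,\qquad I-AB\ge0. \tag{1.2}$$
We say that $B$ is *of type $(K,m)$*, $K,m\in\mathbb N$, if the following holds for every power of two $L$ and every $Y\subseteq\Lambda$ of diameter at most $L$: the restrictions of the functions $B\delta_y$, $y\in Y$, to $\{x\mid\operatorname{dist}(x,Y)\ge KL\}$ span a space of dimension at most $m$.

**Remark 1.1:** (i) Consider a V-cycle with standard coarsening and a fixed coarsest grid. Suppose that its matrices, transfers and complete smoothing procedures couple only points within a fixed number of mesh widths of the respective level. An example is a fixed number of JACOBI or red-black GAUSS-SEIDEL steps with interpolation of any fixed order. Then $B$ has a type independent of $h$. Indeed, the right-hand side reaching the grid of spacing $L$ is supported in a bounded number of points near $Y$. All contributions which do not pass through it stay within distance $O(L)$ of $Y$.

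(ii) The same holds for any fixed number of such cycles. The defect left by the earlier cycles is the sum of a part supported within distance $O(L)$ of $Y$ and a part from a space of bounded dimension, so (i) can be applied again.

**Theorem 1.1:** *Let $B$ satisfy (1.2) and be of type $(K,m)$. Let $e$ solve $Ae=1$ on $\Lambda$, $e=0$ off $\Lambda$. Then*
$$\|e-BAe\|\ge(1-Ch^{\alpha})\|e\|,$$
*where $\alpha>0$ depends only on $d,K,m$.*

**Proof:** Put $b_y=B\delta_y$, with $b_y=0$ for $y\notin\Lambda$. By (1.2), $\omega_y=\delta_y-Ab_y$ is a probability vector on $\mathbb Z^d$. The quantity
$$F_R(y)=\sum_z\min(1,|z-y|/R)\,\omega_y(z)$$
is nonincreasing in $R$. Testing $\omega_y$ with $\sum_i(z_i-y_i)^2$ gives
$$(b_y,1)\le dn^2F_n(y). \tag{1.3}$$

Fix a power of two $p\ge4m$. Let $Y$ be a dyadic segment of $pL$ points in direction $e_1$, divided into $p$ windows of $L$ points. Put $X=\{z\mid\operatorname{dist}(z,Y)\le KpL\}$, $R=(K+1)pL$, and
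$$M(y)=\omega_y(\mathbb Z^d\setminus X),\qquad V(y)=\sum_{z\in X}\omega_y(z)\,|z-y|/R,\qquad y\in Y.$$
We claim that among any $y^0,\dots,y^m\in Y$ with mutual distances at least $L$, one satisfies
$$M(y)\le C_1V(y), \tag{1.4}$$
where $C_1$ depends only on $d,K,m$.

Let $\theta=\pi/(pL)$. For $0\le a\le m$ define
$$v_a(z)=\exp\big(ia\theta z_1+\vartheta_a(z_2-y_2^0)\big),\qquad\cosh\vartheta_a=2-\cos a\theta .$$
Then $|\vartheta_a|\le a\theta$ and $Av_a=0$. Therefore
$$v_a(y^k)-\sum_{z\in X}v_a(z)\omega_{y^k}(z)=-\sum_{z\notin X}v_a(z)\,(Ab_{y^k})(z).$$
The right-hand sides form a singular matrix of order $m+1$, because $B$ is of type $(K,m)$. The left-hand sides equal $M(y^k)\zeta_k^a+O(V(y^k))$ with $\zeta_k=\exp(i\theta y_1^k)$. The $\zeta_k$ have angular distances at least $\pi/p$, so their VANDERMONDE matrix has a bounded inverse. A null vector $\lambda\ne0$ thus satisfies $\sum|\lambda_k|M(y^k)\le C_1\sum|\lambda_k|V(y^k)$. This proves the claim.

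It follows that (1.4) fails in at most $2m\le p/2$ windows. Where (1.4) holds, we have $F_R\le(1+C_1)V$ and hence
$$F_{pR}\le F_R-V/2\le(1-\varepsilon)F_R,\qquad\varepsilon=1/(2+2C_1).$$
Put $R_i=(K+1)p^{i+1}$, and let $\Phi_i$ be the largest mean value of $F_{R_i}$ over a dyadic segment of $p^i$ points. We have shown that $\Phi_{i+1}\le(1-\varepsilon/2)\Phi_i$. Taking the largest $i$ with $R_i\le n$ and using (1.3), we get
$$(B1,1)\le Cn^{d+2-\alpha'}\quad\text{for some }0<\alpha'\le1 .$$

By the maximum principle, $\|e\|\ge n^2/4$ and $e(x)\le d\,x_i(n-x_i)$ on $\Lambda$. Applied to first differences, it then shows that these are bounded by $dn$. Let $\alpha=\alpha'/(d+1)$. Within distance $n^{1-\alpha}$ of a maximum point of $e$ there is a point of $\Lambda$ with $B1\le Cn^{2-\alpha}$. At this point $e\ge\|e\|-Cn^{2-\alpha}$, and the assertion follows. ■

Up to a factor, $e$ is the error of the zero startiterate in the elastic torsion problem. By Remark 1.1 (ii), the V-cycles in question admit no error bound $Cq^\nu\|e\|$ with $C$ and $q<1$ independent of $h$.

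## 2. The Multi-Grid Algorithm

For a finite set $Q$ let $G_Q(x,y)$ be the inverse of the restriction of $A$ to $Q$, extended by zero. For $x\in Q$, the function $H_Q(x,\cdot)=\delta_x-AG_Q(\cdot,x)$ is a probability vector on the outer boundary of $Q$. A *cube* is the set of grid-points in an open cube with integer vertices. Its *core* is the set of grid-points in the concentric closed cube of half the side. The following facts are standard, and we include the short proof.

**Lemma 2.1:** *Let $Q$ be a cube of side $R\ge4$ with core $Q^\circ$.*

*(i) $G_Q\le C\log R$.*

*(ii) If $u\ge0$ on $\mathbb Z^d$ and $Au\ge0$ on $Q$, then $u(Q^\circ)\le CR^d\min_{Q^\circ}u$.*

*(iii) Let $x\in Q^\circ$, and let $\xi\in[0,1]^{d-1}$ be the scaled coordinates of a point $y$ on a face of $Q$. Then*
$$H_Q(x,y)=R^{1-d}W(\xi)F(\xi),\qquad W(\xi)=\prod_i\xi_i(1-\xi_i).$$
*Here $F$ is smooth, $F$ and its derivatives of each order are bounded independently of $R$ and $x$, and $F\ge1/C$ at the interior grid-points of the face. In particular, $H_Q(x,\cdot)\le CH_Q(x',\cdot)$ for $x,x'\in Q^\circ$.*

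**Proof:** Take $Q=(0,R)^d$. The kernel of $e^{-tA}$ on $Q$ is $P_t(x,y)=\prod_ip_t(x_i,y_i)$, where
$$p_t(a,b)=\frac2R\sum_{k=1}^{R-1}e^{-t\lambda_k}\sin\frac{\pi ka}R\sin\frac{\pi kb}R,\qquad\lambda_k=\frac{1-\cos(\pi k/R)}d .$$
We have $p_t\le C\min(1,t^{-1/2})e^{-t/(CR^2)}$, and $G_Q=\int_0^\infty P_t\,dt$ gives (i).

Since $|\sin k\theta|\le k|\sin\theta|$ and $\lambda_k-\lambda_1\ge k^2/(CR^2)$ for $k\ge2$, the first term of $p_t$ dominates for $t\ge t_0R^2$, with $t_0$ depending only on $d$. Thus
$$P_t(x,y)\ge C^{-1}R^{-d}\prod_i\sin(\pi y_i/R),\qquad x\in Q^\circ,\quad t_0\le t/R^2\le t_0+1. \tag{2.1}$$
Together with $u\ge P_tu$ this gives (ii).

On the face $y_d=R$, separation of variables yields
$$H_Q(x,y)=\Big(\frac2R\Big)^{d-1}\sum_k\frac{\sinh\vartheta_kx_d}{\sinh\vartheta_kR}\prod_{i<d}\sin\frac{\pi k_ix_i}R\,\sin\pi k_i\xi_i ,$$
where $1\le k_i<R$ and $\cosh\vartheta_k=1+\sum_{i<d}(1-\cos(\pi k_i/R))$. The quotient is at most $e^{-\vartheta_kR/4}\le e^{-|k|/C}$. The $a$-th derivative of $\sin(\pi k\xi)/(\xi(1-\xi))$ is $O(k^{a+1})$ on $[0,1]$. This gives the upper bounds for $F$. The lower bound follows from $H_Q(x,y)=G_Q(x,y-e_d)/(2d)$ by integrating (2.1). ■

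We now describe the levels, numbered from the finest, $j=0$, to the coarsest, $j=l$. With an integer parameter $j_0\ge0$ set
$$L_j=2^j,\qquad \ell_j=2^{\max(0,\;j-j_0-\lfloor j/(2d)\rfloor)},\qquad\gamma=2^{d-1},\qquad p=2d(d-1)+2 .$$
A *patch* of level $j$ is a half-open dyadic $(d-1)$-dimensional cube of side $\ell_j$ in a hyperplane $x_i\in L_j\mathbb Z$. Let $t\in[0,1)^{d-1}$ be its local coordinates. Consider the BERNSTEIN weights $\prod_kt_k^{a_k}(1-t_k)^{p-a_k}$, $0\le a_k\le p$, on its grid-points. Those which do not vanish identically, normalized to sum 1, are the *elementary loads* $\mu_s$ of level $j$. Equal loads of one level are identified, so the loads of level 0 are the $\delta_y$.

We have $\ell_{j}/\ell_{j-1}\in\{1,2\}$, and bisection preserves nonnegative BERNSTEIN coefficients. Hence every load of level $j\ge1$ is a convex combination
$$\mu_s=\sum_{s'}a^-(s,s')\mu_{s'} \tag{2.2}$$
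of at most $C$ loads of level $j-1$.

A load $s$ of level $j$ is supported in exactly one dyadic cube $x_s+[-L_j,L_j)^d$. Put
$$Q_s(k)=\{x\mid|x-x_s|<kL_j\},\qquad Q_s=Q_s(3),\qquad Q_s'=Q_s(6),$$
$$g_s=G_{Q_s}\mu_s\ge0,\qquad\sigma_s=\mu_s-Ag_s=\sum_x\mu_s(x)H_{Q_s}(x,\cdot).$$
Subtracting $g_s$ from an iterate thus replaces the part $\mu_s$ of its defect by $\sigma_s$. The next lemma shows that almost all of $\sigma_s$ can be passed to the next level.

**Lemma 2.2:** *If $j_0\ge C$, then for every load $s$ of level $j$*
$$\sigma_s=\sum_{s'}a^+(s,s')\mu_{s'}+\rho_s,\qquad a^+\ge0,\qquad0\le\rho_s\le C2^{-j_0}\gamma^{-j}\sigma_s, \tag{2.3}$$
*where $s'$ runs over loads of level $j+1$ on the faces of $Q_s$.*

**Proof:** The half-open faces of $Q_s$ are tiled by patches of level $j+1$. If $\ell_{j+1}=1$, take $\rho_s=0$. Otherwise each patch contains an interior grid-point $\xi^0$ of the face, and its relative side is $\varepsilon=\ell_{j+1}/(6L_j)\le2^{-j_0-j/(2d)}$.

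By averaging, $\sigma_s$ has the form given in Lemma 2.1 (iii). Let $F_1$ be the TAYLOR polynomial of $F$ at $\xi^0$ of degree $p-3$, diminished by the bound $C\varepsilon^{p-2}$ for its remainder on the patch. At the interior grid-points we have $0\le F-F_1\le C\varepsilon^{p-2}F$, and $\varepsilon^{p-2}\le2^{-j_0}\gamma^{-j}$.

The BERNSTEIN coefficients of $F_1$ of degree $p-2$ on the patch are $F(\xi^0)+O(\varepsilon)$. They are therefore nonnegative for large $j_0$. The factors of $W$ are nonnegative affine functions, two for each variable. So $WF_1$ is a nonnegative combination of the weights of degree $p$. Summation over the patches gives (2.3). ■

There is a constant $\Gamma\ge1$, depending only on $d$, such that for every load $s$ of level $j$ and every $u\ge0$
$$G_{Q_s}\le G_{Q_s'}\le\Gamma(1+j), \tag{2.4a}$$
$$(u,\sigma_s)\le\Gamma\min_{Q_s}u\quad\text{if }Au\ge0\text{ on }Q_s', \tag{2.4b}$$
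$$\max_{Q_s}u\le\Gamma(u,\sigma_s)\quad\text{if }Au=0\text{ on }Q_s'. \tag{2.4c}$$
Here (2.4a) follows from Lemma 2.1 (i), and (2.4c) from (iii) for $Q_s'$, whose core is the closure of $Q_s$. For (2.4b), part (iii) for $Q_s$ gives $(u,\sigma_s)\le Cu(y)$ for $y$ in the core of $Q_s$. We average over these $y$ and apply (ii) to $Q_s'$. Set
$$\beta=4\Gamma^2,\qquad\eta=1/(8\Gamma^3).$$

The inner algorithm receives a set $D\subseteq\Lambda$ and a function $r\ge0$ on $D$. A load $s$ of level $j$ is called *free* if
$$Q_s(15)\subseteq D\quad\text{and}\quad r(Q_s(15))\le\eta/(1+j). \tag{2.5}$$
No load of level $l$ is free. For free $s$ put $\varkappa_s=2\Gamma(g_s,r)$. By (2.4a), $\varkappa_s\le2\Gamma^2\eta<1$.

The algorithm stores amounts $z_s\ge0$ and counters $m_s$, $\tau(y)$. Initially the load $\delta_y$ of level 0, $y\in D$, carries the amount $r(y)$, and all other quantities are zero.

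**sweep $(j)$:** Remove the amounts from all loads $s$ of level $j$. Then treat each removed amount $z$ as follows.

*Jump:* If $s$ is free, add $z$ to $m_s$ and add $(1-\varkappa_s)a^+(s,s')z$ to $z_{s'}$.

*Split:* If $s$ is not free and $j\ge1$, add $a^-(s,s')z$ to $z_{s'}$.

*Relaxation:* If $s$ is not free, $j=0$ and $\mu_s=\delta_y$, let $z'=z/(1+r(y))$. Add $z'$ to $\tau(y)$, and add $z'/(2d)$ to the amount of level 0 at each neighbor of $y$ in $D$.

**cycle $(j)$:** Perform sweep $(j)$. If $j<l$, then perform cycle $(j+1)$ $\gamma$ times.

For $d=2$ this is a W-cycle. We perform cycle $(0)$ $T$ times and return
$$c=c(D,r)=\tau+\sum_sm_sg_s. \tag{2.6}$$
Clearly $c\ge0$, $c=0$ off $D$, and only loads supported in $D$ ever carry an amount. Put $\lambda=\sum_sz_s\mu_s$. The identity
$$r-Ac=\lambda+r\tau+\sum_sm_s\big(\varkappa_s\sigma_s+(1-\varkappa_s)\rho_s\big)\quad\text{on }D \tag{2.7}$$
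holds initially and is preserved by each of the three operations. Hence it holds after every sweep. In particular, $Ac\le r$ on $D$.

The outer iteration replaces Scheme I of [5]. The parameters $j_0,T$ will be fixed in Section 3, and
$$q=1-\frac1{16(1+\beta)} .$$

**Scheme III:**

**Step 1:** Choose a supersolution $w^{(0)}$ and $E_0>0$ with $E_0\ge\|w^{(0)}-u^*\|$. Set $\nu=0$.

**Step 2:** Set $D=\{x\in\Omega\mid w^{(\nu)}(x)-\Psi(x)>E_\nu/2\}$ and $r=2(Aw^{(\nu)}-f)/E_\nu$ on $D$.

**Step 3:** Compute the direction $v=\frac12E_\nu\,c(D,r)$.

**Step 4:** Let $\alpha_\nu$ be the largest $\alpha\le1$ with $w^{(\nu)}-\alpha v\ge\Psi$ on $\Omega$.

**Step 5:** Set $w^{(\nu+1)}=w^{(\nu)}-\alpha_\nu v$, $E_{\nu+1}=qE_\nu$, $\nu=\nu+1$, and go to Step 2.

**Remark 2.1:** One may start from $w^{(0)}(x)=\|\Psi^+\|+d\,\|f^+\|\,x_1(n-x_1)$ on $\Omega$. For any supersolution, $\max_\Omega(w^{(0)}-\Psi)$ is an upper bound for the error.

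Up to translation, $\mu_s$, $\sigma_s$ and $a^\pm$ depend only on $d$, $j_0$, the level and the position of $s$ in its dyadic cube. They do not depend on $n,\Omega,f,\Psi$, and we regard them as tabulated.

**Lemma 2.3:** *For fixed $d,j_0,T$, one step of Scheme III needs $O(N)$ arithmetic operations and comparisons.*

**Proof:** Write $L=L_j$ and $M=L_j/\ell_j=O(L^{1/(2d)})$. There are $O(NL^{-d}M^{d-1})$ loads of level $j$ in $\Lambda$, and each has $O(M^{d-1})$ successors. The $T\gamma^j=TL^{d-1}$ sweeps on this level therefore cost $O(NL^{-1/d})$, which is summable over $j$. Each test (2.5) takes $O(1)$ operations once $d$-fold partial sums have been formed.

If $A\chi=r$ on $\Lambda$, then $(g_s,r)=(\mu_s-\sigma_s,\chi)$ for free $s$. Also $Ac=A\tau+\sum m_s(\mu_s-\sigma_s)$ on $\mathbb Z^d$. Both formulas cost $O(L^{d-1})$ per load, hence $O(NL^{-1/2})$ on level $j$.

It remains to find $\chi$ from $r$, and $c$ from $Ac$. The function $\chi$ need not satisfy any boundary condition, and $c$ is known to vanish outside $\Lambda$. So both are obtained in $O(N)$ operations by starting from two zero layers and solving the equation at $x$ for the value at $x+e_1$. ■

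**Remark 2.2:** The last device is the marching method (cf. [1]), which is unstable in floating point arithmetic. It can be replaced by two fast POISSON solves on the full cube $\Lambda$, at a cost of $O(N\log N)$.

## 3. Convergence Results

We have to bound $c$ from above, so that long steps are feasible, and from below, so that they make progress. The constants $C$ in this section do not depend on $j_0$ or $T$.

Fix $x\in D$ and $b\in\{1,\beta\}$. Let $U\ge0$ solve $(A+br)U=\delta_x$ on $D$, with $U=0$ off $D$. Then
$$\omega=\delta_x-AU$$
is a probability vector on $\mathbb Z^d$, and $\omega=brU$ on $D$. In particular $(U,r)\le1$. Since $c(x)=(U,(A+br)c)$, formula (2.7) gives, after every sweep,
$$\begin{aligned}c(x)={}&(U,r)+(b-1)(U,r\tau)+\sum_sm_s\big[b(U,rg_s)-\varkappa_s(U,\sigma_s)\big]\\&-\sum_sm_s(1-\varkappa_s)(U,\rho_s)-(U,\lambda).\end{aligned} \tag{3.1}$$
The choice $b=1$ will give the upper bound and $b=\beta$ the lower bound.

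**Lemma 3.1:** *If $s$ is free and $y\in Q_s$, then*
$$(U,\sigma_s)\le2\Gamma\,U(y), \tag{3.2a}$$
$$U(y)\le2\Gamma(U,\sigma_s)+G_{Q_s'}(y,x). \tag{3.2b}$$

**Proof:** Write $G=G_{Q_s'}$ and $u=U+G\omega$. Then $u\ge U$, and $Au=\delta_x$ on $Q_s'$. For $y'\in Q_s'$, the maximum principle on $Q_s'\setminus\{y'\}$ gives $G(\cdot,y')u(y')\le G(y',y')u$. By (2.4a) and (2.5),
$$G\omega=b\sum_{y'}G(\cdot,y')r(y')U(y')\le\beta\Gamma\eta\,u=u/2 .$$
Thus $U\le u\le2U$, and (3.2a) follows from (2.4b). The function $u-G(\cdot,x)$ is annihilated by $A$ on $Q_s'$ and equals $U$ outside, so it is nonnegative. Applying (2.4c) to it gives (3.2b). ■

**Lemma 3.2:** $\|c\|\le2$.

**Proof:** Take $b=1$. By (3.1), (3.2b) and the definition of $\varkappa_s$,
$$c(x)\le1+\sum_sm_s\sum_yr(y)g_s(y)G_{Q_s'}(y,x).$$
Only free loads with $x\in Q_s'$ contribute. If there are any, let $s^*$ be one of the highest level $j^*$. All contributing points $y$ lie in $Q_{s^*}(15)$, and all the GREEN functions are at most $\Gamma(1+j^*)$. Since $\sum m_sg_s\le c$, condition (2.5) gives $c(x)\le1+\Gamma\eta\|c\|\le1+\|c\|/2$. ■

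**Lemma 3.3:** *Let $j_0$ be as in Lemma 2.2 and $b=\beta$. Put $\Theta=\|c\|+(U,r)$. Then*
$$c(x)\ge(U,r)-\varepsilon_0\Theta,\qquad\varepsilon_0=C\,(2^{-j_0}+T^{-1}).$$

**Proof:** Call $z(U,\mu_s)$ the *value* of an amount $z$ on the load $s$. Let $I_j$ be the total value ever placed on level $j$, including the initial one. Let $S_j=\sum m_s(U,\sigma_s)$, where the sum is over level $j$ and the counters have their final values. We first prove
$$S_j+I_j\le C\Theta(1+j)2^{(d-2)j}. \tag{3.3}$$

(a) Call a load $s$ of level $j$ *near* if $Q_s(32)\not\subseteq D$ or $r(Q_s(32))>\eta/(2+j)$, and *far* otherwise. Loads which are not free are near. Moreover, a near load passes amounts only to near loads $s'$. For a split or a relaxation this follows from $Q_s(15)\subseteq Q_{s'}(32)$ and the failure of (2.5). For a jump it follows from $|x_{s'}-x_s|\le5L_j$, which gives $Q_s(32)\subseteq Q_{s'}(32)$.

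(b) Let $Z_j$ be the union of the cubes $Q_s$ of all near loads of level $j$. We claim that
$$U(Z_j)\le C(1+j)L_j^d. \tag{3.4}$$
Let $s$ be near and $Q=Q_s(64)$. Lemma 2.1 (ii) applies to $U+G_Q\omega$. Together with Lemma 2.1 (i) it gives
$$U(Q_s)\le CL_j^d\Big(\min_{Q_s(32)}U+C(1+j)\,\omega(Q)\Big).$$
The minimum is zero if $Q_s(32)\not\subseteq D$. Otherwise it is at most $(2+j)\omega(Q)/\eta$, because $\omega\ge rU$. We sum over the distinct centers $x_s$. The cubes $Q$ have bounded overlap and $\omega(\mathbb Z^d)=1$, so (3.4) follows.

(c) The support of $\mu_s$ has distance at least $2L_j$ from the boundary of $Q_s$. Comparison with a quadratic gives $(g_s,1)\ge4L_j^2$. By (3.2a), $(U,\sigma_s)\le CL_j^{-2}(U,g_s)$ for free $s$. Hence the near loads contribute at most $CL_j^{-2}\|c\|\,U(Z_j)$ to $S_j$.

For the far loads we use
$$(U,\sigma_s)=(U,\mu_s)-(AU,g_s)\le(U,\mu_s)+(\omega,g_s),\qquad\sum_sm_s(\omega,g_s)\le\|c\|, \tag{3.5}$$
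where the last sum extends over all levels. By (a), a far load receives amounts only initially or by jumps from far loads of the preceding level. So by (3.5) the far part of $S_j$ exceeds that of $S_{j-1}$ by at most the sum of $m_s(\omega,g_s)$ over level $j$. For $j=0$ the same holds with $(U,r)$ in place of the far part of $S_{j-1}$. Thus the far part of $S_j$ is at most $\Theta$. This proves (3.3) for $S_j$.

(d) Splits preserve value. The total value on the levels above $j$ starts at zero and stays nonnegative. Jumps from level $j$ increase it by at most $S_j$ in all, and jumps from higher levels by at most $\|c\|$, in view of (3.5). So the value brought down to level $j$ by splits is at most $S_j+\|c\|$. For $j\ge1$ we obtain
$$I_j\le S_{j-1}+S_j+\|c\|.$$
The mean of $U$ over the neighbors of $y$ is at most $U(y)+\omega(y)$, and $\tau$ is supported in $Z_0$. Hence the relaxations place a total value of at most $(\tau,U+\omega)\le C\|c\|$. Therefore $I_0\le(U,r)+S_0+C\|c\|$, and (3.3) is proved.

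(e) Assign the time $i\gamma^{-j}$ to the $i$-th call of sweep $(j)$, $0\le i<T\gamma^j$. These times do not decrease in the order of execution. For $0\le t<T$ let $\lambda_t$ be the value of $\lambda$ after all sweeps with time at most $t$. An amount placed on level $j$ waits at most $\gamma^{-j}$ until it is removed or the time $T$ is reached. Since $\gamma=2^{d-1}$, (3.3) gives
$$\int_0^T(U,\lambda_t)\,dt\le\sum_j\gamma^{-j}I_j\le C\Theta .$$
Choose $t$ with $(U,\lambda_t)\le C\Theta/T$ and apply (3.1) at this time. By (3.2a), $\varkappa_s(U,\sigma_s)\le4\Gamma^2(U,rg_s)$, so the square brackets are nonnegative. By (2.3) and (3.3), the sum involving $\rho_s$ is at most
$$C2^{-j_0}\sum_j\gamma^{-j}S_j\le C2^{-j_0}\Theta .$$
Later sweeps can only increase $c(x)$, and the assertion follows. ■

We now fix $j_0$ and $T$, depending only on $d$, such that Lemma 2.2 applies and $\varepsilon_0\le1/(6(1+\beta))$.

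**Theorem 3.1:** *Let $d\ge2$, and let $\Omega\subseteq\Lambda$, $f$ and $\Psi$ in (1.1) be arbitrary. Then all iterates of Scheme III are supersolutions, and*
$$w^{(\nu)}-q^\nu E_0\;\le\;u^*\;\le\;w^{(\nu+1)}\;\le\;w^{(\nu)},\qquad\nu\ge0,$$
*where $q<1$ depends only on $d$. In exact arithmetic and with tabulated stencils, a supersolution with $\|w-u^*\|\le\varepsilon<E_0/2$ is obtained in $O(N\log(E_0/\varepsilon))$ operations.*

**Proof:** Suppose that $w=w^{(\nu)}$ is a supersolution and that $e=w-u^*$ satisfies $0\le e\le E=E_\nu$.

By (2.7), $Av\le Aw-f$ on $D$. On $\Omega\setminus D$ we have $Av\le0\le Aw-f$, since $v\ge0$ vanishes there. So $w^{(\nu+1)}$ is a supersolution below $w$. By Lemma 3.2, $v\le E$, whence $\alpha_\nu\ge1/2$.

Put $\varphi=(2e/E-1)^+$. Then $0\le\varphi\le1$, and $\varphi=0$ off $D$ because $e\le w-\Psi$ on $\Omega$. At points where $\varphi>0$ we have $A\varphi\le2Ae/E\le r$, since $Au^*\ge f$. At the other points $A\varphi\le0$. Thus $(A+\beta r)\varphi\le(1+\beta)r$ on $D$. Testing with $U$ for $b=\beta$ gives $\varphi(x)\le(1+\beta)(U,r)$. As $\Theta\le3$, Lemma 3.3 yields
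$$c\ge\frac{\varphi-1/2}{1+\beta}.$$
Where $\varphi\ge3/4$, the new error is therefore at most $E-E/(16(1+\beta))=qE$. Elsewhere we already have $e<7E/8\le qE$. This completes the induction. The operation count follows from Lemma 2.3. ■

**Remark 3.1:** As in Scheme I, the contact sets $\{w^{(\nu)}=\Psi\}$ increase and are contained in $\{u^*=\Psi\}$. The latter set is in turn contained in $\{w^{(\nu)}-\Psi\le E_\nu\}$. Unlike Scheme I, the iteration is not claimed to terminate after finitely many steps.

The construction also gives a linear solver for the reduced systems of [5] which preserves the sign of the defect, whatever the active set may be. In particular, the type condition cannot be omitted from Theorem 1.1.

**Theorem 3.2:** *For every $D\subseteq\Lambda$ there is a matrix $B$ which satisfies (1.2) on $D$ and can be applied in $O(N)$ operations, counted as in Lemma 2.3, such that*
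$$\|e-BAe\|\le\tfrac12\|e\|$$
*whenever $e=0$ off $D$ and $Ae\ge0$ $[Ae\le0]$ on $D$.*

**Proof:** Modify the inner algorithm by omitting the second condition in (2.5), setting $\varkappa_s=0$, and taking $z'=z$ in the relaxations. Its result is then a linear function $Br$ of $r$, with $B\ge0$. For $r\ge0$ we have $Br=\lim_{t\downarrow0}c(D,tr)/t$.

Let $r=Ae\ge0$ on $D$. From (2.7) we get $ABr\le r$ on $D$, hence $0\le Br\le e$. Apply Lemma 3.3 to $tr$, divide by $t$, and let $t\downarrow0$. Then $U\to G_D(\cdot,x)$, so $(U,r)\to e(x)$. We obtain $e-Br\le2\varepsilon_0\|e\|\le\|e\|/2$. The case in brackets follows by a change of sign. ■

## 4. Conclusion

For the difference Laplacian, the supersolution property is compatible with a convergence rate independent of the step-size, the domain and the obstacle, at linear arithmetic cost per step. Linear V-cycles with bounded stencils and decreasing iterates cannot achieve this.

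The result is theoretical. The constants have not been optimized, the values of $j_0$, $T$ and $1/(1-q)$ supplied by the proofs are large, and no computations have been carried out. Variable coefficients are not treated. It also remains open whether a W-cycle with bounded stencils can preserve supersolutions and converge uniformly, since Theorem 1.1 does not cover such cycles.
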